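# A Centerpoint Perspective on Structured Prediction: Which Losses Have Low-Dimensional Convex Surrogates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate methods for structured prediction learn a vector-valued function with a convex loss and then decode it. A basic question is how many coordinates this function needs. This work characterizes that number for every finite loss, up to a polynomial, logarithmic factors in the number of outputs, and an arbitrarily small change in the tolerated excess risk. The answer is the dimension of a one-sided version of the Implicit Loss Embedding. The bounds depend neither on the number of labels nor on the tolerance, and polyhedral surrogates attain the upper bound. We also show that the feasible-subspace and flat lower bounds can miss almost all of the convex calibration dimension. For every $\delta>0$, there are losses on $n$ labels for which these bounds are $O(1/\delta)$, although every consistent convex surrogate has dimension at least $n^{1-\delta}$.

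## 1 Introduction

Suppose that an image is to be annotated with a subset of $\ell$ tags. There are $2^\ell$ outputs, and the cost of learning them depends on how errors are counted. Under the Hamming loss, $\ell$ scalar regressions suffice. Under the 0–1 loss, every consistent convex method needs $2^\ell-1$ real-valued functions (Ramaswamy and Agarwal, 2016).

The Implicit Loss Embedding (ILE) framework of Ciliberto et al. (2020) accounts for the first case. If the loss factorizes as $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$, it is enough to regress $\varphi(y)$ on the input. Cantelobre et al. (2020) prove a PAC-Bayes excess risk bound for this method whose penalty is linear in the dimension of the embedding. They conclude that this dimension reflects how structured a loss is.

However, other convex surrogates can be far smaller than any embedding. Classification among $n$ classes with abstention cost $1/2$ has a loss matrix of rank $n$, and a consistent convex surrogate of dimension $\lceil\log_2 n\rceil$ (Ramaswamy et al., 2018). We therefore ask which property of a loss determines the dimension of its best convex surrogate.

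**Prior work.** Ramaswamy and Agarwal (2016) call the least dimension of a consistent convex surrogate the *convex calibration dimension*. They bound it above by the affine dimension of the loss and below by a feasible-subspace bound. Finocchiaro et al. (2021) strengthen the lower bound using *flats*: sets of distributions that share a few expectations and an optimal output. Zhang (2026a,b) applies the feasible-subspace bound to the $F_1$ and Jaccard losses, and gives approximate surrogates for the latter whose dimension grows as $\varepsilon^{-2}$ with the tolerance $\varepsilon$. Finocchiaro et al. (2024) ask how the dimensions of polyhedral and general convex surrogates compare.

Two other lines of work give lower bounds for convex methods. Feldman et al. (2017) use statistical queries, which requires control of the range of the surrogate and of the optimization accuracy. Chornomaz et al. (2025) use the Borsuk–Ulam theorem to bound the dimension in binary classification by the VC and dual VC dimensions. We know of no published upper and lower bounds that match for general losses, even up to a polynomial.

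**Contributions.** We introduce the *center dimension* of a loss. Its definition replaces the ILE identity by an inequality and makes no reference to surrogates.

- Every calibrated convex surrogate has at least this dimension. No smoothness, boundedness or existence of minimizers is assumed.
- Conversely, for every positive tolerance there is a polyhedral surrogate with a linear comparison inequality. Its dimension is polynomial in the center dimension and in the logarithm of the number of outputs.
- The feasible-subspace and flat bounds do not determine the convex calibration dimension. They can stay bounded while that dimension is nearly maximal.

Section 2 gives the definitions and the characterization. Sections 3 and 4 prove its two halves. Section 5 separates it from the earlier bounds, and Section 6 discusses what remains open.

## 2 Convex Surrogates and One-Sided Loss Embeddings

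### 2.1 Supervised learning & calibration

Let $\mathcal Y$ be a set of $n$ labels, $\mathcal Z$ a set of $N\ge2$ outputs, and $\Delta:\mathcal Z\times\mathcal Y\to\mathbb R$ a loss. Given a distribution $\rho$ on $\mathcal X\times\mathcal Y$, a predictor $f$ has risk $\mathcal E(f)=\mathbb E\,\Delta(f(x),y)$, and $f^*$ denotes an optimal predictor.

**Notation.** We write $\mathcal P(A)$ for the distributions on $A$, $|v|$ for the total mass of a nonnegative vector, and $\|\cdot\|$ for the Euclidean norm. Functions on $\mathcal Y$ or $\mathcal Z$ are extended linearly to distributions, as in $\varphi(p)=\sum_yp_y\varphi(y)$. For $p\in\mathcal P(\mathcal Y)$ and $\pi\in\mathcal P(\mathcal Z)$, set
$$\Delta^*(p)=\min_z\Delta(z,p),\qquad \operatorname{reg}(\pi,p)=\Delta(\pi,p)-\Delta^*(p).$$

**Definition 1 (Calibration dimension).** A *convex surrogate of dimension $d$* consists of a convex set $\mathcal C\subseteq\mathbb R^d$, a function $\Phi:\mathcal C\times\mathcal Y\to\mathbb R$ that is bounded below and convex in its first argument, and a decoder $\operatorname{dec}:\mathcal C\to\mathcal P(\mathcal Z)$. Let $\Phi^*(p)=\inf_u\Phi(u,p)$. The surrogate is *$\varepsilon$-calibrated* if, for every $p$ and every sequence $(u_j)$,
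$$\Phi(u_j,p)\to\Phi^*(p)\quad\Longrightarrow\quad\limsup_j\ \operatorname{reg}(\operatorname{dec}(u_j),p)\le\varepsilon .$$
We denote the least dimension of such a surrogate by $\mathrm{CC}_\varepsilon(\Delta)$.

Replacing $\operatorname{dec}(u)$ by its most likely output multiplies the regret by at most $N$. Hence $\mathrm{CC}_0$ is the usual convex calibration dimension. It is at most $n-1$, and $0$-calibration is equivalent to consistency (Ramaswamy and Agarwal, 2016).

### 2.2 One-sided embeddings

**Definition 2 (Center dimension).** A *one-sided embedding* of dimension $k$ and slack $\varepsilon$ consists of $\pi\in\mathcal P(\mathcal Z)$, $\psi:\mathcal Z\to\mathbb R^k$ and $\varphi:\mathcal Y\to\mathbb R^k$ such that
$$\Delta(z,y)\ \ge\ \Delta(\pi,y)+\langle\psi(z),\varphi(y)\rangle-\varepsilon\qquad\text{for all }z,y.\tag{1}$$
At a distribution $p$, it *discards* the set $E(p)=\{z:\langle\psi(z),\varphi(p)\rangle\ge0\}$. It is *centered at* $\mu\in\mathcal P(\mathcal Z)$ if
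$$\mu(E(p))\ge\frac1{k+1}\qquad\text{for all }p\in\mathcal P(\mathcal Y).$$
The *center dimension* $\mathrm{cen}_\varepsilon(\Delta)$ is the least $k$ such that every $\mu$ has a centered one-sided embedding of dimension $k$ and slack $\varepsilon$.

By (1), a discarded output improves on $\pi$ by at most $\varepsilon$. Centering thus asks for $k$ expectations that rule out a fixed share of the outputs, whatever their values. Appending zero coordinates preserves centering.

An ILE of dimension $k$ gives $\mathrm{cen}_0\le k$. Indeed, choose $\pi$ so that $\psi(\pi)$ is a centerpoint of the vectors $\psi(z)$ under $\mu$, and replace $\psi$ by $\psi-\psi(\pi)$.

### 2.3 The characterization

For a regressor $g:\mathcal X\to\mathbb R^d$, let $\mathcal R(g)=\mathbb E\,\Phi(g(x),y)$. Let $\mathcal R^*=\mathbb E\,\Phi^*(\rho(\cdot\mid x))$ be the optimal surrogate risk.

**Theorem 3 (Characterization).** There is an absolute constant $C$ such that, for every finite loss and all $0\le\varepsilon<\varepsilon'$,

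(a) $\mathrm{cen}_{\varepsilon'}(\Delta)\le\mathrm{CC}_\varepsilon(\Delta)$;

(b) $\mathrm{CC}_{\varepsilon'}(\Delta)\le C\,(\mathrm{cen}_\varepsilon(\Delta)+1)^{10}\log^8N$.

The surrogate in (b) is polyhedral and defined on all of $\mathbb R^d$. For every $\rho$ and every measurable $g$, it satisfies the comparison inequality
$$\mathcal E(\operatorname{dec}\circ g)-\mathcal E(f^*)\ \le\ \mathcal R(g)-\mathcal R^*+\varepsilon'.\tag{2}$$

The gap $\varepsilon'-\varepsilon$ appears in neither bound, so the tolerance can be sent to zero. Let $\mathrm{CC}_*=\sup_{\varepsilon>0}\mathrm{CC}_\varepsilon$ and $\mathrm{cen}_*=\sup_{\varepsilon>0}\mathrm{cen}_\varepsilon$. Then $\mathrm{CC}_*\le\mathrm{CC}_0$ is the least dimension in which convex surrogates come arbitrarily close to the Bayes risk, and Theorem 3 gives the following.

**Corollary 4 (Vanishing tolerance).** For every finite loss,
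$$\mathrm{cen}_*\ \le\ \mathrm{CC}_*\ \le\ C(\mathrm{cen}_*+1)^{10}\log^8N .$$

In structured prediction, $\log N$ is the description length of an output. So $\mathrm{CC}_*$ is polynomial in that length if and only if $\mathrm{cen}_*$ is.

## 3 From Surrogates to Centered Embeddings

In this section, we prove Theorem 3(a). The flat bound examines the gradients of a surrogate at one distribution. We use the additional fact that they can be made to vary continuously with the distribution. Related topological arguments produce deep fits in robust regression (Amenta et al., 2000; Mizera, 2002).

**Proposition 5 (Continuous embeddings).** Let $d=\mathrm{CC}_\varepsilon(\Delta)$ and $\varepsilon'>\varepsilon$. There are one-sided embeddings $(\pi_q,\psi_q,\varphi_q)$ of dimension $d$ and slack $\varepsilon'$, continuous in $q\in\mathcal P(\mathcal Y)$, with $\varphi_q(q)=0$.

**Proof.** Take an $\varepsilon$-calibrated surrogate with $\Phi\ge0$, and fix $\varepsilon_1\in(\varepsilon,\varepsilon')$.

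*Uniform calibration.* If $p_j\to p$, then $p\le(1+o(1))p_j$ coordinatewise. Therefore
$$\Phi(u,p)\le(1+o(1))\,\Phi(u,p_j)\quad\text{uniformly in }u.\tag{3}$$
So $\Phi^*$ is lower semicontinuous. As an infimum of linear functions, it is also upper semicontinuous. We claim that some $\delta>0$ satisfies
$$\Phi(u,p)\le\Phi^*(p)+\delta\ \Longrightarrow\ \operatorname{reg}(\operatorname{dec}(u),p)\le\varepsilon_1\qquad\text{for all }u,p.\tag{4}$$
Otherwise, take counterexamples $(u_j,p_j)$ with $\delta_j\to0$ and $p_j\to p$. By (3), $(u_j)$ is a minimizing sequence for $p$. Its regret at $p$ is at least $\varepsilon_1-o(1)$, which contradicts calibration.

*Smoothing.* By compactness, some finite $V\subseteq\mathcal C$ satisfies $\min_{v\in V}\Phi(v,p)\le\Phi^*(p)+\delta/2$ for all $p$. On $K=\operatorname{conv}V$, define
$$\Phi_1(u,y)=\min\Big\{\sum_v\theta_v\Phi(v,y):\ \theta\in\mathcal P(V),\ \sum_v\theta_vv=u\Big\}.$$
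This function is convex and piecewise linear, hence $L$-Lipschitz for some $L$. It is at least $\Phi$, with equality on $V$. Extend it to $\mathbb R^d$ by the convex function $\min_{v\in K}[\Phi_1(v,y)+L\|u-v\|]$. Let $\bar u$ be the projection of $u$ on $K$. Since $\|\bar u-v\|\le\|u-v\|$ for $v\in K$, we have
$$\Phi_1(u,y)\ge\Phi_1(\bar u,y)\ge\Phi(\bar u,y).$$

Convolve $\Phi_1$ with a narrow centered Gaussian and add a small multiple of $\|u\|^2$. The result $\Phi_2$ is smooth and strongly convex. It is at least $\Phi_1$ everywhere, and at most $\Phi_1+\delta/2$ on $V$. The minimizer $u(p)$ of $\Phi_2(\cdot,p)$ is continuous in $p$, and
$$\Phi(\bar u(p),p)\le\Phi_2(u(p),p)\le\Phi^*(p)+\delta.$$
By (4), $\sigma_p=\operatorname{dec}(\bar u(p))$ has regret at most $\varepsilon_1$ at $p$.

*Duality.* Set $\varphi_q(y)=\nabla\Phi_2(u(q),y)$, so that $\varphi_q(q)=0$. If $\varphi_q(p)=0$, then $u(p)=u(q)$ and $\sigma_p=\sigma_q$. Hence, for every $z$,
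$$\min\{\Delta(z,p)-\Delta(\sigma_q,p):\ p\in\mathcal P(\mathcal Y),\ \varphi_q(p)=0\}\ \ge\ -\varepsilon_1 .$$
Linear programming duality gives vectors $\psi(z)$ for which $(\sigma_q,\psi,\varphi_q)$ satisfies (1) with slack $\varepsilon_1$. For $q'$ near $q$, the triple $(\sigma_q,\psi,\varphi_{q'})$ then has slack $\varepsilon'$. For fixed $\varphi$, condition (1) is convex in $(\pi,\psi)$. A partition of unity therefore combines these local choices into continuous maps $\pi_q,\psi_q$. ∎

**Proof (Theorem 3(a)).** Fix $\mu$ and define
$$\Gamma(q)=\bigcap_{S\subseteq\mathcal Z:\ \mu(S)>d/(d+1)}\operatorname{conv}\psi_q(S).$$
Any $d+1$ of these sets $S$ share an element, so $\Gamma(q)$ is nonempty by Helly's theorem. The correspondence $\Gamma$ has a closed graph and convex values, all contained in a fixed closed ball $B$. Apply Kakutani's theorem on $\mathcal P(\mathcal Y)\times B$ to
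$$(q,c)\ \longmapsto\ \Big(\operatorname*{arg\,min}_{p}\ \langle c,\varphi_q(p)\rangle\Big)\times\Gamma(q).$$
At a fixed point, $c\in\Gamma(q)$ and
$$\langle c,\varphi_q(p)\rangle\ge\langle c,\varphi_q(q)\rangle=0\qquad\text{for every }p.$$
Given $p$, let $S=\{z:\langle\psi_q(z),\varphi_q(p)\rangle<0\}$. The last display shows that $c\notin\operatorname{conv}\psi_q(S)$. Hence $\mu(S)\le d/(d+1)$, and the embedding at $q$ is centered at $\mu$. ∎

## 4 From Centered Embeddings to Surrogates

We now prove Theorem 3(b). Centered embeddings suggest a cutting-plane method: center at the remaining outputs, measure $\varphi(p)$, discard $E(p)$, and repeat. This method chooses its measurements discontinuously, from a very large collection. We first show that a *continuous* adaptive method can be written as one convex loss, paying only for the measurements made along a single execution. We then make the cutting-plane method continuous.

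### 4.1 Adaptive measurements as a convex loss

A *circuit* is a finite list of steps, each of which creates new real variables. A *form* is an affine function of variables already created. On input $p$, there are two kinds of step.

- A **rectifier** creates $x=\max(0,\ell)$ for a form $\ell$. Rectifiers compute all minima and maxima of forms.
- A **query** has maps $B_1,\dots,B_I:\mathcal Y\to\mathbb R^\kappa$ and forms $G_1,\dots,G_I$, called *gates*. It creates the vector $x=\sum_{i,y}r_i(y)B_i(y)$. Here the $r_i\ge0$ are arbitrary vectors subject to $\sum_ir_i\le p$ and $|r_i|=G_i$.

We require that, whenever a query is reached, its gates lie in $[0,1]$ and at most one is nonzero. The query can then be executed, for instance with $r_i=G_ip$. If $G_i=1$, its answer is necessarily $B_i(p)$. A *run* is any execution of all the steps.

The circuit has *accuracy* $\varepsilon'$ if there are forms $U,U_1,\dots,U_J$ and mixtures $\pi_1,\dots,\pi_J$ such that every run on every $p$ satisfies
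$$U_j\ge\Delta(\pi_j,p)\ \text{ for all }j,\qquad U=\min_jU_j\le\Delta^*(p)+\varepsilon'.\tag{5}$$

**Proposition 6 (Circuits give surrogates).** A circuit with $Q$ queries and accuracy $\varepsilon'$ yields a polyhedral surrogate on $\mathbb R^{Q(\kappa+3)}$, with a measurable decoder, such that
$$\operatorname{reg}(\operatorname{dec}(u),p)\le\Phi(u,p)-\Phi^*(p)+\varepsilon'\qquad\text{for all }u,p.\tag{6}$$

The dimension depends neither on $I$ nor on the number of rectifiers.

**Proof.** *A linear program.* Collect all variables in a vector $\mathbf x$, and all the vectors $r_i$ in $\mathbf r$. Let $X$ be the polytope of those $\mathbf x$ that lie in a fixed box containing all runs and satisfy $x\ge0$ and $x\ge\ell$ at each rectifier. Let $R(p)$ impose $r_i\ge0$ and $\sum_ir_i\le p$ at each query. Link the two by $\kappa+3$ equations per query:
$$\sum_{i,y}r_i(y)B_i(y)=x,\qquad\sum_ii^j|r_i|=\sum_ii^jG_i\quad(j=0,1,2).\tag{7}$$
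Write all these equations as $A\mathbf r=T(\mathbf x)$, with $T$ affine. Let $F(p)\subseteq X\times R(p)$ be the resulting polytope. It contains every run on $p$.

Take a point of $F(p)$ that minimizes the rectifier variables lexicographically, in their order of creation. We show by induction on the steps that it is a run.

At a query, the earlier steps form a partial run, so all gates except possibly one, $G_{i_0}$, vanish. Then (7) gives $\sum_i(i-i_0)^2|r_i|=0$ and $|r_{i_0}|=G_{i_0}$, as required.

At a rectifier, complete the partial run to a full run. This gives a point of $F(p)$ with the same earlier variables and with $x=\max(0,\ell)$. Minimality forces our point to take that value too.

The constraint matrix of $F(p)$ does not depend on $p$, so the edges of these polytopes have finitely many directions in total. Give the $j$th rectifier variable weight $\theta^j$, and call the weighted sum $\omega(\mathbf x)$. For small $\theta>0$, every lexicographically improving edge direction decreases $\omega$. A vertex minimizing $\omega$ is then lexicographically minimal, and so is any convex combination of such vertices. Thus, for every $p$, every minimizer of $\omega$ on $F(p)$ is a run.

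*Its dual.* Give each query $s$ a multiplier $u_s\in\mathbb R^{\kappa+3}$, and set
$$\Phi(u,y)=\max_{\mathbf x\in X}\big[-\omega(\mathbf x)-\langle u,T(\mathbf x)\rangle\big]+\sum_{s=1}^Q\max\Big\{0,\ \max_i\big\langle u_s,(B_{s,i}(y),1,i,i^2)\big\rangle\Big\}.$$
This function is finite, convex and polyhedral. Moreover, $\Phi(u,p)$ is the maximum over $X\times R(p)$ of the Lagrangian $-\omega(\mathbf x)+\langle u,A\mathbf r-T(\mathbf x)\rangle$. Strong duality gives $\Phi^*(p)=-\min_{F(p)}\omega$. Taking for $p$ a point mass shows that $\Phi$ is bounded below.

*Decoding a minimizer.* Suppose that $u$ minimizes $\Phi(\cdot,p)$ for at least one $p$. Consider the convex set
$$O_u=\{(p,\mathbf x,\mathbf r):\ (\mathbf x,\mathbf r)\in F(p),\ -\omega(\mathbf x)=\Phi(u,p)\}.$$
By duality, its elements are runs, and every $p$ for which $u$ is optimal occurs in it. Choose $j$ with $U_j=U$ at a relative interior point of $O_u$. The affine function $U_j-U$ is nonnegative on $O_u$ and vanishes at that point, so it vanishes on all of $O_u$. By (5), the single mixture $\pi_j$ has regret at most $\varepsilon'$ at every $p$ for which $u$ is optimal.

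*Decoding everywhere.* The set $\{b\in\mathbb R^{\mathcal Y}:b\ge\Phi(u,\cdot)\text{ for some }u\}$ is a polyhedron with recession cone $\mathbb R_+^{\mathcal Y}$. Each of its vertices $b$ has the form $\Phi(u,\cdot)$ for some minimizer $u$. Let $\pi_b$ be the mixture just found.

Subdivide $\mathcal P(\mathcal Y)$ into finitely many polytopes on which both $\Delta^*$ and $\Phi^*$ are linear. For large $\lambda$, the inequality
$$\operatorname{reg}(\pi_b,p)-\varepsilon'\le\lambda\big(\langle b,p\rangle-\Phi^*(p)\big)$$
holds for all $b$ and all vertices $p$ of the subdivision, because its left side is nonpositive whenever its right side vanishes. By linearity on each piece, it holds for all $p$.

For any $u$, there are convex weights $\theta_b$ with $\Phi(u,\cdot)\ge\sum_b\theta_bb$. Take those of least norm, which depend measurably on $u$, and set $\operatorname{dec}(u)=\sum_b\theta_b\pi_b$. Then $\lambda\Phi$ satisfies (6). ∎

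### 4.2 Choosing an embedding continuously

Let $k=\mathrm{cen}_\varepsilon(\Delta)$ and $\beta=1/(k+1)$. For an embedding indexed by $i$, let $\mathcal D_i=\{E_i(p):p\in\mathcal P(\mathcal Y)\}$. Homogeneous halfspaces in $\mathbb R^k$ have VC dimension at most $k$, so $|\mathcal D_i|\le(N+1)^k$. Define the *depth* of embedding $i$ for a weight vector $v\in\mathbb R_+^{\mathcal Z}$ by
$$h_i(v)=\min_{E\in\mathcal D_i}\ \sum_{z\in E}v_z.$$
We first reduce to a menu of bounded size. We use multiplicative weights, as Feldman (2017) does for statistical queries.

**Lemma 7 (A finite menu).** There are embeddings $i=1,\dots,I$ of dimension $k$ and slack $\varepsilon$, with $I\ge2$, such that $\max_ih_i(\mu)\ge\beta/4$ for every $\mu\in\mathcal P(\mathcal Z)$ and
$$\Lambda:=\log\sum_i|\mathcal D_i|=O\big((k+1)^2\log^2N\big).$$

**Proof.** Build a tree of weight vectors with root $w\equiv1$. To each node $w$, attach an embedding centered at $w/|w|$. For each set that it can discard, create a child by halving the weights on that set. The menu consists of the embeddings at depth less than $t=\lfloor4\beta^{-1}\log N\rfloor+1$. Thus $\Lambda\le\log t+kt\log(N+1)$.

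Suppose that $h_i(\mu)<\beta/4$ for all $i$. We can then descend $t$ times through sets of $\mu$-mass less than $\beta/4$. Some output is halved at most $\beta t/4$ times. On the other hand, each step removes at least a fraction $\beta/2$ of the total weight. At the end,
$$e^{-\beta t/4}\le|w|\le Ne^{-\beta t/2},$$
which contradicts the choice of $t$. ∎

The next lemma provides a short list of embeddings that changes continuously and always contains a deep one. Its proof combines exponential random shifts (Miller et al., 2013) with a union bound that fixes a few seeds (Newman, 1991). The requirement is close to list replicability, where rounding each adaptive query separately gives exponentially long lists (Dixon et al., 2023).

**Lemma 8 (Continuous selection).** For some $K=O((k+1)^8\log^7N)$, there are functions $\chi_{a,i}:[0,1]^{\mathcal Z}\to[0,1]$, for $a\le K$ and $i\le I$, that are computable by rectifiers and satisfy the following.

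(i) For every $v$ and $a$, at most one $i$ has $\chi_{a,i}(v)>0$.

(ii) If $|v|\ge1/2$, some pair $(a,i)$ has $\chi_{a,i}(v)=1$ and $h_i(v)\ge\beta|v|/8$.

**Proof.** Let $\gamma=8(\Lambda+3)/\beta$, and draw independent exponential variables $\xi_{a,i}$ of mean one. Define the scores and the selection functions by
$$S_{a,i}(v)=\gamma h_i(v)+\xi_{a,i}|v|,\qquad\chi_{a,i}=\min\Big\{1,\ 4\big(S_{a,i}-\max_{j\ne i}S_{a,j}\big)_+\Big\}.$$
Property (i) is immediate.

Call $a$ *good* for $\mu$ if $\max_i\xi_{a,i}\le\Lambda+3$ and the largest score $S_{a,i}(\mu)$ exceeds the others by at least $1$. For every real $t$, we have $\Pr(\xi\ge t+1)\ge e^{-1}\Pr(\xi\ge t)$. Condition on the other shifts and sum over the winning index. This shows that the gap condition holds with probability at least $e^{-1}$. Since $I\le e^\Lambda$, the index $a$ is good with probability at least $e^{-1}-e^{-3}>0.3$.

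Let $m=\lceil8\gamma^2(\Lambda+1)\rceil$ and $K=\lceil3m\log N\rceil$, which is of the stated order. There are at most $N^m$ empirical distributions of $m$ outputs, and $N^m\,0.7^K<1$. We can therefore fix the shifts so that each of these distributions has a good index.

Now let $|v|\ge1/2$ and $\mu=v/|v|$. Since $2e^{\Lambda-m/(8\gamma^2)}<1$, Hoeffding's inequality gives an empirical distribution $\hat\mu$ within $1/(4\gamma)$ of $\mu$ on every set in $\bigcup_i\mathcal D_i$. The scores at $\mu$ and $\hat\mu$ then differ by at most $1/4$.

Take an index $a$ that is good for $\hat\mu$, with winner $i$. It wins by at least $1/2$ at $\mu$, hence by at least $1/4$ at $v$, so $\chi_{a,i}(v)=1$. Comparing its score with that of the embedding given by Lemma 7,
$$h_i(\mu)\ge\frac\beta4-\frac{\Lambda+3}\gamma=\frac\beta8.\qquad∎$$

### 4.3 Elimination algorithm

**Proof (Theorem 3(b)).** Let $\tau=\varepsilon'-\varepsilon$, $T=\lceil8\beta^{-1}\log(2N)\rceil$ and $B_i(y)=(\varphi_i(y),\Delta(\pi_i,y))\in\mathbb R^{k+1}$. Consider the following circuit.

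> **Algorithm 1 (Continuous elimination).** Start from $v\equiv1$. For $t=1,\dots,T$:
>
> 1. For each $a\le K$, make a query with gates $\min\{1,2\chi_{a,i}(v)\}$. Call its answer $(x_{t,a},l_{t,a})\in\mathbb R^k\times\mathbb R$.
> 2. Set $s_{t,a,i}=(2\chi_{a,i}(v)-1)_+$.
> 3. For each $z$, update
> $$v_z\leftarrow\Big(v_z-\max_{a,i}\ \min\big\{s_{t,a,i},\ (1+\langle\psi_i(z),x_{t,a}\rangle/\tau)_+\big\}\Big)_+ .$$

The vector $v$ stays in $[0,1]^{\mathcal Z}$, so the gates are admissible by Lemma 8(i). If $s_{t,a,i}>0$, the corresponding gate equals $1$ and the answer is exactly $(\varphi_i(p),\Delta(\pi_i,p))$.

Consider any run. While $|v|\ge1/2$, Lemma 8(ii) gives a pair with $s_{t,a,i}=1$ and $h_i(v)\ge\beta|v|/8$. The update sets $v$ to zero on $E_i(p)$, which removes at least a fraction $\beta/8$ of its mass. Hence $|v|<1/2$ after $T$ rounds.

Let $z^*$ be optimal for $p$. Its weight falls by at least $1/(2T)$ in some round $t$. In that round, some pair $(a,i)$ satisfies
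$$s_{t,a,i}\ge\frac1{2T},\qquad\langle\psi_i(z^*),\varphi_i(p)\rangle>-\tau .$$
By (1), $\Delta(\pi_i,p)\le\Delta^*(p)+\varepsilon'$.

Finally, let the circuit compute
$$U_{t,a,i}=l_{t,a}+2\max|\Delta|\cdot(1-2Ts_{t,a,i})_+,\qquad U=\min_{t,a,i}U_{t,a,i}.$$
We always have $U_{t,a,i}\ge\Delta(\pi_i,p)$. Indeed, the answer is exact when $s_{t,a,i}>0$, and otherwise $U_{t,a,i}\ge\max|\Delta|$. For the triple found above, $U_{t,a,i}=\Delta(\pi_i,p)$. Thus (5) holds.

Proposition 6 gives a surrogate of dimension
$$TK(k+4)=O\big((k+1)^{10}\log^8N\big).$$
By (6), it is $\varepsilon'$-calibrated. Integrating (6) over the input gives (2). ∎

## 5 The Limits of Flat Lower Bounds

In this section, we apply Theorem 3(a) to losses whose difficulty the earlier bounds do not detect.

Let $\mathrm{flat}(\Delta)$ be the least $k$ with the following property. For every $p$, there are $k$ functions on $\mathcal Y$ and an output that is optimal for every $q$ agreeing with $p$ on their expectations. The method of Finocchiaro et al. (2021) certifies at most this number.

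The same holds for the feasible-subspace bound, which is $|\operatorname{supp}p|-1$ minus the dimension of the two-sided feasible directions at $p$. Indeed, every direction supported on $\operatorname{supp}p$ that preserves the total mass and the $k$ expectations is feasible in both senses.

**Theorem 9 (Separation).**

(a) For every prime power $s\ge128$, there is an explicit loss with $n=s^2+s+1$ labels and $2n+2$ outputs such that
$$\mathrm{flat}(\Delta)\le3,\qquad\mathrm{CC}_\varepsilon(\Delta)\ge s^{1/3}/5\quad\text{for }0\le\varepsilon<n^{-2}.$$

(b) For every $\delta\in(0,1)$ and all large $n$, there is a loss with $n$ labels and $n^{O(1/\delta)}$ outputs such that
$$\mathrm{flat}(\Delta)\le52/\delta,\qquad\mathrm{CC}_\varepsilon(\Delta)\ge n^{1-\delta}\quad\text{for }0\le\varepsilon<n^{-26/\delta}.$$

Both parts include exact consistency, which is the case $\varepsilon=0$. Part (a) uses finite planes, which are also hard to represent by convex sets (Tancer, 2010) and to learn by statistical queries (Feldman, 2017).

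### 5.1 Set-valued prediction

Let $\mathcal Z$ be a family of subsets of $\mathcal Y$ that contains $\emptyset$ and $\mathcal Y$ and is closed under intersection. Let $\mathrm{ht}(z)$ be the largest number of strict inclusions in a chain of members from $\emptyset$ to $z$, and let $r=\mathrm{ht}(\mathcal Y)$. The following loss penalizes missing the label and gives a bonus for a small set:
$$\Delta(z,y)=\mathbf 1[y\notin z]-\eta(z),\qquad\eta(z)=n^{-\mathrm{ht}(z)}\ \text{ for }z\ne\mathcal Y,\qquad\eta(\mathcal Y)=0.$$

**Proposition 10 (Small flats).** This loss has $\mathrm{flat}(\Delta)\le2r-2$.

**Proof.** Fix $p$ and set $F_0=\emptyset$. For $j=1,\dots,r-1$, let $y_j$ be a most likely label outside $F_{j-1}$, and let $F_j$ be the smallest member containing $F_{j-1}\cup\{y_j\}$. Stop early if $F_j=\mathcal Y$.

Suppose that $q$ agrees with $p$ on the probabilities of all the $y_j$ and $F_j$. The losses of the outputs $F_j$ and $\mathcal Y$ are then the same under $q$ and $p$. It suffices to show that one of these outputs is optimal for $q$.

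If $z$ contains every $y_j$, then $z$ is the last $F_j$ or $\mathcal Y$, by the definition of $r$. Otherwise, let $j$ be the first index with $y_j\notin z$. Then $z\supseteq F_{j-1}$, and we may assume that the inclusion is strict, so that $\eta(F_{j-1})\ge n\eta(z)$. We have
$$\Delta(z,q)\ge t:=p_{y_j}-\eta(z).$$
If $t\ge0$, then $\mathcal Y$ is at least as good as $z$. If $t<0$, then $\Delta(F_{j-1},q)\le np_{y_j}-n\eta(z)=nt\le t$. ∎

**Lemma 11 (Signs of an embedding).** Suppose that every $z\ne\mathcal Y$ has at most $n/8$ labels. For any one-sided embedding with slack less than $n^{1-r}$, there is a set $\mathcal Y_0$ of fewer than $n/4$ labels such that
$$\langle\psi(z),\varphi(y)\rangle<0\qquad\text{whenever }z\ne\mathcal Y\text{ and }y\in z\setminus\mathcal Y_0.\tag{8}$$

**Proof.** Let $\mathcal Y_0=\{y:\Delta(\pi,y)<0\}$. Then (8) follows from (1) and $\eta(z)\ge n^{1-r}$. If $|\mathcal Y_0|\ge n/4$, the uniform distribution on $\mathcal Y_0$ gives mass at most $1/2$ to every $z\ne\mathcal Y$. Every output then has nonnegative expected loss, while the mixture $\pi$ has negative expected loss. This is impossible. ∎

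We will contradict centering by finding a distribution at which almost nothing is discarded. It comes from the following result, stated here in isotropic coordinates.

**Lemma 12 (Cohen et al., 2015, Lemma 1).** Given finitely many vectors $a_y\in\mathbb R^k$ and $\alpha>0$, there are weights $w_y\in[0,1]$, all but at most $k/\alpha$ of them equal to $1$, with the following property. In suitable linear coordinates on their span, the vectors $w_ya_y$ become vectors $b_y$ with
$$\sum_yb_yb_y^\top=\mathrm{Id},\qquad\|b_y\|^2\le\alpha .$$

We apply this lemma on $\mathcal Y\setminus\mathcal Y_0$ with $\alpha=4k/n$, and set $w_y=0$ and $b_y=0$ on $\mathcal Y_0$. The support of $w$ then has at least $n/2$ labels.

### 5.2 Projective planes

**Proof (Theorem 9(a)).** Let $\mathcal Y$ be a projective plane of order $s$. Let $\mathcal Z$ consist of $\emptyset$, the points, the lines and $\mathcal Y$. Here $r=3$ and $F_1=\{y_1\}$, so two of the four statistics in Proposition 10 coincide. Hence $\mathrm{flat}(\Delta)\le3$.

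Take an embedding of dimension $k\ge1$ and slack less than $n^{-2}$, centered at the uniform distribution on lines. Apply Lemma 11, and then Lemma 12 with $a_y=\varphi(y)$.

Let $z$ be a uniformly random line, $\xi_y=\mathbf 1[y\in z]$ and $\nu=(s+1)/n$. Two distinct points both lie on $z$ with probability $1/n<\nu^2$. The covariance matrix of $\xi$ is therefore
$$(\nu-1/n)\,\mathrm{Id}-(\nu^2-1/n)\mathbf 1\mathbf 1^\top\ \preceq\ \nu\,\mathrm{Id}.$$
Consequently, $\mathbb E\|\sum_y(\xi_y-\nu)v_y\|^2\le\nu\sum_y\|v_y\|^2$ for any vectors $v_y$. Consider the three conditions
$$z\cap\operatorname{supp}w\ne\emptyset,\qquad\Big\|\sum_y(\xi_y-\nu)b_yb_y^\top\Big\|_F<\frac\nu2,\qquad\Big\|\sum_y(\xi_y-\nu)b_y\Big\|<\frac\nu{2\sqrt\alpha}.\tag{9}$$
By Chebyshev's inequality, the first fails with probability at most $2/(s+1)$. Since $\sum_y\|b_y\|^2\le k$, each of the others fails with probability at most $4\alpha k/\nu=16k^2/(s+1)$.

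Suppose that $z$ satisfies (9), and let $f(y)=w_y\langle\psi(z),\varphi(y)\rangle$. By (8) and the first condition, $f$ is nonpositive on $z$ and not identically zero. After positive rescaling, $f(y)=\langle e,b_y\rangle$ for a unit vector $e$, so $|f(y)|\le\sqrt\alpha$.

The second condition gives $\sum_{y\in z}f(y)^2>\nu/2$, and hence $\sum_{y\in z}f(y)<-\nu/(2\sqrt\alpha)$. The third then gives $\sum_{y\in\mathcal Y}f(y)<0$. Thus $z$ is not discarded at $p=w/|w|$.

Centering now forces $1/(k+1)\le34k^2/(s+1)$, so $k^3\ge(s+1)/68$. Since $s\ge128$, this excludes $k=1$, and hence $k=0$ by padding. Theorem 3(a), applied with $\varepsilon<\varepsilon'<n^{-2}$, concludes the proof. ∎

### 5.3 Random set systems

**Proof (Theorem 9(b)).** Let $k=\lfloor n^{1-\delta}\rfloor$ and $\nu=n^{-\delta/2}$. A *random set* is a union $S=S_1\cup S_2$, where each label joins each $S_j$ independently with probability $\nu$. Draw $n^5$ independent random sets. Let $\mathcal Z$ consist of all their intersections, together with $\emptyset$ and $\mathcal Y$. With probability tending to one, all the sampled sets have at most $n/8$ labels.

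*Height.* Let $m=\lceil13/\delta\rceil$. In a chain with $2m$ strict inclusions, the middle member has at least $m$ labels and lies in at least $m$ sampled sets. This event has probability at most $n^{6m}(2\nu)^{m^2}\to0$. So we may assume $r\le2m-1$. Then $\mathrm{flat}(\Delta)\le4m-4\le52/\delta$ and $r-1\le26/\delta$. Each member of $\mathcal Z$ is the smallest member containing some set of at most $r$ labels, so $|\mathcal Z|\le(n+1)^r$.

*One embedding.* Fix $\varphi:\mathcal Y\to\mathbb R^k$ and a set $\mathcal Y_0$ of fewer than $n/4$ labels. Apply Lemma 12 to $a_y=(\varphi(y),1)$, now with $\alpha=4(k+1)/n$, and let $c=\varphi(w/|w|)$. We claim that, for large $n$, a random set satisfies
$$c\in\operatorname{conv}\varphi(S\setminus\mathcal Y_0)\tag{10}$$
with probability at least $1-n^{-2}$. Define
$$M_j=\sum_{y\in S_j}b_yb_y^\top,\qquad e_j=\sum_y(\mathbf 1[y\in S_j]-\nu)b_y.$$
The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $M_j\succeq(\nu/2)\mathrm{Id}$, except with probability $(k+1)e^{-\nu/(8\alpha)}$. When this holds for both $j$, let each half of $S$ correct the error of the other:
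$$\theta_y=\sum_{j=1}^2\mathbf 1[y\in S_j]\big(1-\langle M_j^{-1}b_y,e_{3-j}\rangle\big),\qquad\text{so that}\qquad\sum_y\theta_yb_y=2\nu\sum_yb_y .$$
Given $S_j$ with $M_j\succeq(\nu/2)\mathrm{Id}$, each inner product above is a sum of independent centered terms. They are bounded by $2\alpha/\nu$ and have total variance at most $4\alpha/\nu$. By Bernstein's inequality, the sum exceeds $1$ with probability at most $e^{-\nu/(10\alpha)}$.

Since $\nu/\alpha\ge n^{\delta/2}/8$, a union bound shows that all the $\theta_y$ are defined and nonnegative with probability at least $1-n^{-2}$. In the original coordinates, $\sum_y\theta_yw_y(\varphi(y),1)=2\nu|w|(c,1)$, which proves (10).

*All embeddings.* By Carathéodory's theorem and Cramer's rule, the collection of sets $S$ satisfying (10) is determined by $\mathcal Y_0$ and the signs of all minors of the matrix with columns $(\varphi(y),1)$ and $(c,1)$. A family of $P$ polynomials of degree at most $D$ in $V\le P$ variables has at most $(50DP/V)^V$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Taking $P=4^{n+1}$, $D=n$ and $V=(n+1)^2$ shows that there are $e^{O(n^3)}$ such collections.

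For each collection, the probability that at least $n^4$ sampled sets fall outside it is at most
$$\binom{n^5}{n^4}n^{-2n^4}\le(e/n)^{n^4}.$$
We can therefore fix the sample so that, for every $\varphi$ and $\mathcal Y_0$, less than a fraction $1/n$ of the sampled sets violate (10).

Let $\mu$ be the empirical distribution of the sampled sets. Take any embedding of dimension $k$ and slack less than $n^{-26/\delta}$, with $\mathcal Y_0$ given by Lemma 11. By (8), a set $S$ satisfying (10) has $\langle\psi(S),c\rangle<0$. Hence
$$\mu\big(E(w/|w|)\big)<\frac1n\le\frac1{k+1},$$
and the embedding is not centered at $\mu$. Theorem 3(a) gives $\mathrm{CC}_\varepsilon\ge k+1>n^{1-\delta}$. ∎

## 6 Discussion

### 6.1 What makes a loss structured

An ILE asks for a few expectations that determine the risk of every output. A flat asks for a few expectations that confirm a known answer. Theorems 3 and 9 show that convex surrogates correspond to a third requirement: a few expectations must always rule out a share of the remaining outputs.

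Two further conclusions follow. First, combining the two halves of Theorem 3, any consistent convex surrogate of dimension $d$ can be replaced, at any positive tolerance, by a polyhedral one of dimension $O((d+1)^{10}\log^8N)$. This addresses the comparison raised by Finocchiaro et al. (2024). The linear form of (2) is in line with the regret bounds of Frongillo and Waggoner (2021) for polyhedral losses. Second, Theorem 9(a) rules out any upper bound on $\mathrm{CC}_\varepsilon$ that is polynomial in $\mathrm{flat}(\Delta)$, $\log n$, $\log N$ and $\log(1/\varepsilon)$.

### 6.2 Exact consistency

The lower bound and the separations apply to exactly consistent surrogates. The upper bound reaches every positive tolerance in a fixed dimension, but the surrogate depends on the tolerance.

This already gives exact calibration under a margin condition. If every suboptimal output has regret at least $\gamma_0$, take $\varepsilon'<\gamma_0/N$ and decode to the most likely output. The dimension bound of Corollary 4 does not depend on $\gamma_0$. Without a margin, we have not shown that $\mathrm{CC}_0$ is polynomial in $\mathrm{cen}_*$ and $\log N$, and this remains open.

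### 6.3 Generalization and computation

Our results concern the number of functions to be learned. The surrogate of Section 4 may have a very large Lipschitz constant and may be expensive to evaluate. A useful PAC-Bayes bound derived from (2) would need control of that constant. We have also made no attempt to optimize the exponents in Theorem 3.
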